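# Exact Capacitance Limits for Passive Shunt Stabilization of Ad Hoc DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad hoc dc microgrid must be stable however its users wire it. The known topology-independent rule places a capacitor larger than $\tau_{\max}\bar p/v_{\min}^2$ across each constant power load of rating $\bar p$. We ask how much capacitance is needed if this capacitor may be replaced by any lumped passive shunt filter that draws no dc current and is scaled to the rating. For bounded total rating and resistance, we find the exact infimum of the dc capacitance that gives small-signal stability for every topology and partial loading. With ideal sources and one line time constant, it is the known value times $\rho/(1+\sqrt{1-\rho^2})$, where $\rho<1$ is the worst-case voltage drop relative to $v_{\min}$. A second exact formula covers mixed cables and droop or local integral control, under a bound on effective resistance. For filters without inductors the factor is exactly $\rho$. At a 5% drop these limits are 38.0, 37.7 and 19 times below the known rule. With the filters we construct, every trajectory that stays above $v_{\min}$ also converges. We do not bound the size of switching transients.

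## I. Introduction

Ad hoc microgrids are assembled by their users from standard sources, loads and cables. The manufacturer never sees the network, so stability has to be built into each unit. Belk, Inam, Perreault and Turitsyn [1], extending [2], do this with a capacitor

$$C_k=c\,\frac{\tau_{\max}\,\bar p_k}{v_{\min}^2}\tag{1}$$

across each load, where $\tau_{\max}$ is the largest line time constant and $c>1$. For a bare capacitor this rule cannot be improved. However, it does not relax as the cables get shorter, even though the magnetic energy in them then tends to zero. This suggests three questions:

1. How little capacitance does a load need if it may use an arbitrary passive shunt filter?
2. How much more is needed when different cables and sources are mixed?
3. How much of the saving is available with two or three components?

Later work on unknown topologies has mainly certified given components. Capacitors are sized for a switching event in [3]. Frequency-dependent phase rotations give certificates for general load models in [4], [5], and for a constant power load the capacitor bound of [4] again has $c>1$. Passivity indices are allocated among the devices of a resistive network in [6].

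For a known source impedance, damped filters are classical [7]–[10]. It is well understood there that a load of incremental conductance $-g$ behind an inductance $L$ can be stabilized with a capacitance of order $Lg^2$. These designs optimize a chosen circuit for a chosen system. Limits over all passive circuits go back to Fano [11] and, for one negative resistance, to Smilen and Youla [12]. We know of no earlier exact limit that ranges over both all passive shunt filters and all networks.

In this paper we obtain such limits, summarized by Eqs. (15) and (18) and Theorems 1 and 2. Our stability certificate combines the resistance estimate of [1] with a multiplier of Popov type [13], in the spirit of [4]. The new step is the construction of explicit irrational admittances that lie below every stabilizing filter on the positive real axis and are also limits of stabilizing filters.

## II. Models and Notation

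We use the model of [1], with the load capacitor replaced by a filter. Time is measured in units of $\tau_{\max}$.

### A. Lines and Sources

The network is a connected graph with incidence matrix $\nabla$. Each bus carries a source or a load, and there is at least one of each. Line $\alpha$ obeys

$$R_\alpha(\tau_\alpha\dot i_\alpha+i_\alpha)=(\nabla v)_\alpha,\qquad R_\alpha>0,\quad 0<\tau_\alpha\le1.\tag{2}$$

Source $k$ obeys

$$v_k=u_k-r_k(\nabla^\top i)_k.\tag{3}$$

An *ideal* source has $u_k=v_{\rm ref}$ and $r_k=0$. A *droop* source has $u_k=v_{\rm ref}$ and $r_k>0$. An *integral* source has $r_k>0$ and uses the local controller $C_u\dot u_k=(v_{\rm ref}-v_k)/r_k$ of [1], with any $C_u>0$.

### B. Network Classes

Load $k$ has rating $\bar p_k>0$ and draws a constant power $p_k\in[0,\bar p_k]$. Fix budgets $p_\Sigma$ and $R$ with $0<4Rp_\Sigma<v_{\rm ref}^2$. We always assume $\sum_k\bar p_k\le p_\Sigma$, and we consider two classes.

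- A *uniform* network has ideal sources, $\tau_\alpha=1$ on every line, and $\sum_\alpha R_\alpha\le R$.
- A *mixed* network has any of the lines and sources above. When each source is replaced by its resistance $r_k$ to ground, the effective resistance from each load bus to ground must be at most $R$.

The mixed class contains every network with $\sum R_\alpha+\min r_k\le R$, and in particular the uniform class. By the variational characterization of effective resistance, every complex bus vector $x$ that vanishes at the ideal sources satisfies

$$|x_l|^2\le R\,\mathcal D(x),\qquad \mathcal D(x)=\sum_\alpha\frac{|(\nabla x)_\alpha|^2}{R_\alpha}+\sum_{k:\,r_k>0}\frac{|x_k|^2}{r_k},\tag{4}$$

at each load bus $l$.

Let $v_{\min}$ be the larger root of $v(v_{\rm ref}-v)=Rp_\Sigma$, and set

$$\rho=\frac{Rp_\Sigma}{v_{\min}^2}=\frac{v_{\rm ref}-v_{\min}}{v_{\min}}\in(0,1),\qquad \mu=\frac1\rho,\qquad g_k=\frac{\bar p_k}{v_{\min}^2}.\tag{5}$$

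The equilibrium load voltages solve $v_k=v_{\rm ref}-\sum_lZ_{kl}p_l/v_l$, where the dc transfer resistances satisfy $0\le Z_{kl}\le Z_{ll}\le R$. The right side maps the box $v_{\min}\le v_k\le v_{\rm ref}$ into itself and is a $\rho$-contraction in the maximum norm (compare [14]). So the box contains exactly one equilibrium $v^*$.

### C. Load Filters

Each load is in parallel with a filter of admittance $g_kf(s)$. Here $f$ is real rational and *positive real*: it is analytic with $\operatorname{Re}f\ge0$ for $\operatorname{Re}s>0$. These are exactly the admittances of lumped passive one-ports [15], and we use minimal realizations. We require $f(0)=0$, so that the filter consumes no power in steady state and leaves $v^*$ unchanged.

The cost of a filter is $c=f'(0)$. In physical units, its *dc capacitance*, the charge it absorbs per volt, is then given by (1). For an RLC circuit with no dc inductor current, Tellegen's theorem shows that the energy stored in steady state is $C_kv_k^2/2$. Internal capacitors that hold no dc voltage do not contribute. The designs in Section V have only one capacitor, of value $C_k$.

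The incremental conductance of load $k$ is $-a_kg_k$, where $a_k=p_k/(g_kv_k^{*2})\in[0,1]$. We call $f$ *universal* for a class if, for every network in the class and all admissible demands, the linearization at $v^*$ has no mode $e^{st}$ with $\operatorname{Re}s\ge0$. Our goal is the infimum of $f'(0)$ over universal filters.

## III. Dynamics and Stability

In this section we derive a sufficient condition and a necessary condition for universality. Section IV shows that they lead to the same capacitance.

### A. A Stability Certificate

Call $f$ *certified* if it has no pole in $\operatorname{Re}s\ge0$, has $1<f(\infty)<\infty$, and satisfies the inequality for its class:

$$\text{uniform:}\qquad \operatorname{Im}f(j\omega)<\frac{\mu\omega}{1+\omega^2}\qquad(\omega>0),\tag{6}$$

$$\text{mixed:}\qquad \omega\operatorname{Im}f(j\omega)-\operatorname{Re}f(j\omega)<\mu-1\qquad(\omega\ge0).\tag{7}$$

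Let $f$ be certified and put $h(s)=f(s)-1+\mu/(1+s)$. We first find $\theta\in(0,1]$ such that

$$\operatorname{Re}[(\theta+s)h(s)]>0\qquad(\operatorname{Re}s\ge0).\tag{8}$$

On the imaginary axis the left side is $\theta\operatorname{Re}h-\omega\operatorname{Im}h$. In the mixed case we take $\theta=1$, and positivity is exactly (7). In the uniform case, (6) says that $-\omega\operatorname{Im}h>0$ for $\omega\ne0$. Also $\operatorname{Re}h>0$ near $\omega=0$ and near infinity, so a small $\theta$ works by compactness. Finally, $(\theta+s)h(s)-h(\infty)s$ is bounded and analytic in the right half-plane. Its Poisson integral, together with $h(\infty)>0$, gives (8) in the interior.

Let $N(s)$ be the admittance matrix of the lines and sources, seen from the load buses. Extend a vector $x$ of load voltages to the source buses by Kirchhoff's laws. Then $x^*Nx$ is the sum, over lines and source branches, of the admittance times the squared modulus of the branch voltage. A line has admittance $1/(R_\alpha(1+\tau_\alpha s))$. A non-ideal source has admittance $1/r_k+b_k/s$ with $b_k\ge0$. At $s=0$ an integral source forces $x_k=0$ and contributes nothing.

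For $\operatorname{Re}s\ge0$ we have

$$\operatorname{Re}[(\theta+s)\,x^*Nx]\ \ge\ \operatorname{Re}\Big[\frac{\theta+s}{1+s}\Big]\,\mathcal D(x).\tag{9}$$

In the uniform case this is an equality. In the mixed case it follows from

$$\operatorname{Re}\frac{1+s}{1+\tau_\alpha s}\ge1,\qquad \operatorname{Re}\Big[(1+s)\Big(\frac1{r_k}+\frac{b_k}s\Big)\Big]\ge\frac1{r_k}.$$

The coefficient of $\mathcal D$ in (9) is positive. In particular, zero load voltages force all bus voltages to vanish, so the extension of $x$ is well defined.

Let $G=\operatorname{diag}[g_k]$ and $A=\operatorname{diag}[a_k]$. Since $R\sum g_k\le\rho$, Eq. (4) gives $\mathcal D(x)\ge\mu\,x^*Gx$. Hence, for all $a_k\in[0,1]$, $x\neq0$ and $\operatorname{Re}s\ge0$,

$$\operatorname{Re}\big[(\theta+s)\,x^*(N+fG-AG)x\big]\ \ge\ \operatorname{Re}[(\theta+s)h]\;x^*Gx\ >0.\tag{10}$$

A mode satisfies $(N+fG-AG)x=0$, so $\operatorname{Re}s\ge0$ forces $x=0$. All line currents, controller states and filter states then vanish as well. Thus **every certified filter is universal**.

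A small parallel capacitor does not destroy universality. Replace $f$ by $f+\varepsilon s$. Outside a fixed half-disc we have $\operatorname{Re}f>1$ and $\operatorname{Re}x^*Nx\ge0$, which excludes modes there. Inside it, (8) persists for small $\varepsilon$, independently of the network.

### B. Trajectories Above the Minimum Voltage

Inequality (10) also controls the nonlinear system. Let $f$ be certified. The current balance at load $k$ equates $g_kf(\infty)v_k+p_k/v_k$ to a linear function of the states. For $v_k\ge v_{\min}$ this expression has slope at least $g_k(f(\infty)-1)>0$. So $v_k$ is a smooth function of the states, with bounded gradient.

Consider a trajectory with $v_k(t)\ge v_{\min}$ at all loads for all $t\ge0$, and put $x=v-v^*$. By (10), the linear circuit with $A=0$ is exponentially stable. It is driven by the bounded currents $p_k/v_k$, so the states, $x$ and $\dot x$ are bounded. Define

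$$\psi_k(x_k)=g_kx_k+\frac{p_k}{v_k^*+x_k}-\frac{p_k}{v_k^*},\qquad \eta=\theta\psi+\dot\psi.$$

Then $\eta$ is bounded, $0\le\psi_k'\le g_k$, and $x_k\psi_k\ge\psi_k^2/g_k$.

The deviation from equilibrium obeys the exponentially stable circuit with $A=I$, driven by $-\psi$. Therefore $x=-K*\eta+e$, where $e$ decays exponentially and $K$ has the stable transfer matrix $[(\theta+s)(N+fG-G)]^{-1}$. By (10), this matrix has positive Hermitian part on the imaginary axis. Parseval's identity and causality give $\int_0^T\eta^\top(K*\eta)\,dt\ge0$. Hence

$$\theta\int_0^T\psi^\top x\,dt+\sum_k\int_{x_k(0)}^{x_k(T)}z\,\psi_k'(z)\,dz=\int_0^T\eta^\top x\,dt\le\int_0^\infty|\eta||e|\,dt<\infty.$$

The sum on the left is bounded, so $\psi\in L^2$. The state of an exponentially stable linear system with an $L^2$ input tends to zero. Thus **the trajectory converges to the equilibrium**.

### C. Test Networks

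For the necessary condition, take a single load of rating $p_\Sigma$ and put $g=p_\Sigma/v_{\min}^2$. Feed it from ideal sources through two lines. One has conductance $\nu_1g$ and time constant $1$. The other has conductance $\nu_0g$ and a small time constant $\tau'$, and is omitted if $\nu_0=0$.

This network belongs to the mixed class when $\nu_0+\nu_1\ge\mu$, and to the uniform class when also $\nu_0=0$. It has a mode at every solution of

$$f(s)+\frac{\nu_0}{1+\tau's}+\frac{\nu_1}{1+s}=a.\tag{11}$$

As the demand rises from $0$ to $p_\Sigma$, the number $a$ sweeps an interval $[0,\bar a]$. Here $\bar a$ depends continuously on $\nu_0+\nu_1$ and equals $1$ when $\nu_0+\nu_1=\mu$. By Hurwitz's theorem, a root with $\operatorname{Re}s>0$ at $\tau'=0$ persists for small $\tau'>0$. The left side of (11) has positive real part for $\operatorname{Re}s>0$, so it is never negative there.

In summary, if $f$ is universal, then for every $\delta>0$ there is $\varepsilon_0>0$ such that

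$$f(s)+\nu_0+\frac{\nu_1}{1+s}\notin(-\infty,\,1-\delta]\qquad(\operatorname{Re}s>0)\tag{12}$$

whenever $\nu_0\ge0$, $\nu_1>0$ and $\mu\le\nu_0+\nu_1\le(1+\varepsilon_0)\mu$. For the uniform class we only allow $\nu_0=0$. Taking $\nu_0=0$ and letting $s\to+\infty$ shows that $f(\infty)\in[1,\infty]$.

## IV. Design Constraints

We now look for an admittance that lies on the boundary of both conditions. Let $F$ be analytic for $\operatorname{Re}s>0$, continuous for $\operatorname{Re}s\ge0$, and real for real $s$. Call $F$ *critical* for a class if, for some $\omega_0>0$:

1. $F$ is analytic at $0$ with $F(0)=0$, and $s(F(s)-1)$ has a finite limit as $s\to\infty$.
2. $\operatorname{Re}F(j\omega)\ge0$ for all $\omega$, with equality for $|\omega|\le\omega_0$.
3. $F$ satisfies the non-strict form of (6) or (7), according to the class.
4. For each $|\omega|>\omega_0$ there are $\nu_0\ge0$ and $\nu_1>0$ with $\nu_0+\nu_1=\mu$ such that $F(j\omega)+\nu_0+\nu_1/(1+j\omega)$ is real and at most $1$. In the uniform case $\nu_0=0$.

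Such a filter is lossless below $\omega_0$, where the lines supply enough damping. At every higher frequency it leaves some limiting test network exactly on the edge of stability.

### A. No Filter Costs Less Than a Critical One

Let $f$ be universal and $F$ critical. Fix $\delta>0$ and $0<\varepsilon\le\varepsilon_0$, and define

$$s'=(1+\varepsilon)s+\varepsilon,\qquad \Delta(s)=f(s')+\delta-F(s).$$

Note that $1+s'=(1+\varepsilon)(1+s)$, and that $\operatorname{Re}s'>0$ when $\operatorname{Re}s\ge0$. We claim that $\Delta$ avoids the ray $(-\infty,0]$ on the boundary of every large right half-disc.

For $s=j\omega$ with $|\omega|\le\omega_0$, property 2 gives $\operatorname{Re}\Delta\ge\delta$.

For $s=j\omega$ with $|\omega|>\omega_0$, take $\nu_0,\nu_1$ from property 4. Then

$$f(s')+\nu_0+\frac{(1+\varepsilon)\nu_1}{1+s'}=\Delta(s)-\delta+\Big[F(s)+\nu_0+\frac{\nu_1}{1+s}\Big].$$

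If $\Delta(s)\in(-\infty,0]$, this number is real and at most $1-\delta$, contrary to (12).

On a large semicircle there are two cases. If $f(\infty)$ is finite, then $\Delta\to f(\infty)-1+\delta>0$. Otherwise $\Delta=ks+O(1)$ with $k>0$, because $f$ is positive real, and the distance from $ks$ to the ray is $k|s|$. This proves the claim.

The image of the boundary therefore has winding number zero about every point of the ray. By the argument principle, $\Delta$ omits the ray throughout the half-plane, so $\Delta(\sigma)>0$ for real $\sigma>0$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives

$$f(\sigma)\ge F(\sigma)\quad(\sigma>0),\qquad\text{and hence}\qquad f'(0)\ge F'(0).\tag{13}$$

### B. Lumped Filters Approach a Critical One

Let $F$ be critical for a slightly smaller parameter $m\in(1,\mu)$ in place of $\mu$, and put $c_0=F'(0)$. By property 1, the function

$$B(s)=\frac{(1+s)^3}{s^2}\Big[F(s)-\frac{s(c_0+s)}{(1+s)^2}\Big]$$

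is continuous on the closed half-plane, including $0$ and $\infty$. In the variable $z=(1-s)/(1+s)$ it is analytic in the unit disc and continuous on its closure. So, for any $\varepsilon>0$, a Fejér mean of its Taylor series gives a real polynomial $P$ with $|P(z)-B(s)|\le\varepsilon$. Set

$$f(s)=\frac{s(c_0+s)}{(1+s)^2}+\frac{s^2P(z)}{(1+s)^3}+\frac{\varepsilon s}{1+s}.\tag{14}$$

The only pole of $f$ is at $-1$. Also $f(0)=0$, $f'(0)=c_0+\varepsilon$ and $f(\infty)=1+\varepsilon$. On the imaginary axis,

$$\Big|f-F-\frac{\varepsilon j\omega}{1+j\omega}\Big|\le\frac{\varepsilon\omega^2}{(1+\omega^2)^{3/2}}.$$

For $\omega\ge0$ this yields

$$\operatorname{Re}(f-F)\ge0,\qquad \operatorname{Im}(f-F)\le\frac{2\varepsilon\omega}{1+\omega^2},\qquad \big|\operatorname{Re}[(1+j\omega)(f-F)]\big|\le\varepsilon.$$

The first inequality and property 2 show that $f$ is positive real. The other two and property 3 give (6) or (7) once $m+2\varepsilon<\mu$. So $f$ is certified.

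It remains to construct, for each $\mu>1$, a critical $F$ whose slope $F'(0)$ is continuous in $\mu$. Letting $m\uparrow\mu$ and $\varepsilon\to0$, and using (13), then shows that $F'(0)$ is the exact infimum.

### C. Uniform Networks

Put $\omega_0=\sqrt{\mu^2-1}$, let $q=\sqrt{s^2+\omega_0^2}$ be the principal root, and define

$$F(s)=\frac{s}{\mu+q}=\frac{s(\mu-q)}{1-s^2}.$$

Property 1 holds because $q=s+O(1/s)$ at infinity. For $0\le\omega\le\omega_0$ the root $q$ is real and nonnegative. So $F(j\omega)$ is imaginary, with imaginary part at most $\mu\omega/(1+\omega^2)$. For $\omega>\omega_0$,

$$F(j\omega)=\frac{\omega\sqrt{\omega^2-\omega_0^2}+j\mu\omega}{1+\omega^2}.$$

This proves properties 2 and 3. For $\omega>\omega_0$, the Cauchy–Schwarz inequality gives property 4:

$$F(j\omega)+\frac{\mu}{1+j\omega}=\frac{\mu+\omega\sqrt{\omega^2-\omega_0^2}}{1+\omega^2}\le\frac{\sqrt{1+\omega^2}\,\sqrt{\mu^2+\omega^2-\omega_0^2}}{1+\omega^2}=1.$$

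Hence $F$ is critical, and its slope at the origin is

$$c_{\rm U}=\frac1{\mu+\sqrt{\mu^2-1}}=\frac{\rho}{1+\sqrt{1-\rho^2}}.\tag{15}$$

### D. Mixed Networks

Here the worst combination of cables changes with frequency. Put $\kappa=\mu-1$ and define $\omega_0$ by

$$\kappa=\omega_0^2\exp\Big(-\frac2\pi\int_0^{\omega_0}\frac{\arctan y}{y}\,dy\Big).\tag{16}$$

The derivative of $\log\kappa$ with respect to $\log\omega_0$ lies in $(1,2)$. So $\omega_0$ exists, is unique, and is continuous in $\mu$. With $\phi(y)=\pi-\arctan y$, define

$$H(s)=\exp\Big(\frac2\pi\int_{\omega_0}^\infty\frac{s^2\phi(y)\,dy}{y(y^2+s^2)}\Big),\qquad E(s)=\exp\Big(\frac2\pi\int_0^{\omega_0}\frac{y\,\phi(y)\,dy}{y^2+s^2}\Big).$$

To relate these functions, let $J=\frac2\pi\int_0^{\omega_0}\frac{y\arctan y}{y^2+s^2}\,dy$ and use the standard integral

$$\frac2\pi\int_0^\infty\frac{s^2\arctan y}{y(y^2+s^2)}\,dy=\log(1+s)\qquad(s>0).$$

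Together with (16), it gives

$$\log H=\log\frac{s^2+\omega_0^2}{\kappa(1+s)}-J,\qquad \log E=\log\frac{s^2+\omega_0^2}{s^2}-J.$$

Thus $\kappa(1+s)H=s^2E$ for $s>0$, and by analytic continuation for $\operatorname{Re}s>0$. Our candidate is

$$F(s)=\kappa\,\frac{H(s)-1}{s}=\frac{s}{1+s}E(s)-\frac\kappa s.\tag{17}$$

*Regularity.* The function $H$ is even and analytic across the segment $|\omega|<\omega_0$ of the imaginary axis, with values in $(0,1]$ there and $H(0)=1$. The function $E$ is analytic across the rays $|\omega|>\omega_0$, with values in $(0,1)$ there, and $E=1+O(s^{-2})$ at infinity. Since $\phi$ is smooth,

$$\log E=\frac{\phi(\omega_0)}{\pi}\log(s^2+\omega_0^2)+O(1)$$

near $\pm j\omega_0$, so $E\to0$ at these points. Hence $F$ is continuous on the closed half-plane and has property 1.

*Low frequencies.* For $|\omega|\le\omega_0$, the first form in (17) shows that $F$ is imaginary and that $\omega\operatorname{Im}F=\kappa(1-H)\le\kappa$.

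*High frequencies.* For $|\omega|>\omega_0$, the second form gives

$$\operatorname{Re}F=\frac{\omega^2E}{1+\omega^2}>0,\qquad \omega\operatorname{Im}F-\operatorname{Re}F=\kappa.$$

Properties 2 and 3 follow. Direct substitution also gives

$$F(j\omega)+\nu_0+\frac{\nu_1}{1+j\omega}=1,\qquad \nu_1=E+\kappa+\frac\kappa{\omega^2},\quad \nu_0=1-E-\frac\kappa{\omega^2}.$$

Here $\nu_0+\nu_1=\mu$ and $\nu_1>0$, so property 4 reduces to $\nu_0\ge0$.

To prove this, put $\xi(u)=\phi(\sqrt u)/\pi\in(\tfrac12,1]$, and let $\chi$ be the indicator function of $[0,\kappa]$. Equation (16) says that $\kappa<\omega_0^2$ and

$$\int_0^{\omega_0^2}\frac{\xi(u)-\chi(u)}{u}\,du=0.$$

The integrand is nonpositive for $u<\kappa$ and positive for $u>\kappa$. Multiplying it by the increasing function $u/(\omega^2-u)$ therefore makes the integral nonnegative. Consequently,

$$-\log E(j\omega)=\int_0^{\omega_0^2}\frac{\xi(u)\,du}{\omega^2-u}\ \ge\ \int_0^\kappa\frac{du}{\omega^2-u}=-\log\Big(1-\frac\kappa{\omega^2}\Big),$$

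which is the inequality $\nu_0\ge0$.

Hence $F$ is critical, and its slope at the origin is

$$c_{\rm M}=\frac{2\kappa}\pi\int_{\omega_0}^\infty\frac{\phi(y)}{y^3}\,dy=\frac\kappa\pi\Big[\frac{\pi-\arctan\omega_0}{\omega_0^2}-\frac1{\omega_0}+\arctan\frac1{\omega_0}\Big].\tag{18}$$

In summary, we have proved the following.

**Theorem 1.** *In the model of Section II, let $0<\rho<1$. Among rational positive-real shunt filters with $f(0)=0$, the infimum of $f'(0)$ over universal filters is $c_{\rm U}$ in (15) for the uniform class. For the mixed class it is $c_{\rm M}$, given by (16) and (18). Each infimum is approached by certified filters. With a certified filter and constant demands, every trajectory whose load voltages remain at least $v_{\min}$ converges to the equilibrium.*

Bounding the *total* line resistance by $R$ while allowing different time constants, as in [1], gives with ideal sources a class between our two. Its infimum lies in $[c_{\rm U},c_{\rm M}]$, and we do not determine it exactly. The interval is narrow for small voltage drops, since expanding the two formulas gives

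$$c_{\rm U}=\frac\rho2+O(\rho^3),\qquad \frac{c_{\rm M}}{c_{\rm U}}=1+\Big(1-\frac8{3\pi}\Big)\rho+O(\rho^2).$$

## V. Low-Order Filters

The filters (14) may need many components, so we now compare the limit with simple circuits. For a bare capacitor $f=cs$, Eq. (11) with $\nu_0=0$, $\nu_1=\mu$ and $a=1$ becomes $cs^2+(c-1)s+\mu-1=0$. This recovers the requirement $c>1$ of [1].

### A. Filters Without Inductors

An RC filter with $f(0)=0$ has the Foster form $f=\sum_ic_is/(1+t_is)$, with $c_i>0$, $t_i\ge0$ and $c=\sum c_i$. Put $\gamma(\omega)=\sum_ic_i/(1+t_i^2\omega^2)$. Then $\operatorname{Im}f(j\omega)=\omega\gamma$, and the Cauchy–Schwarz inequality gives

$$\operatorname{Re}f(j\omega)\le\omega\sqrt{\gamma(c-\gamma)}.$$

Suppose that $f$ is universal for the uniform class and that $c<\rho$. If $(1+\omega^2)\gamma=\mu$ at some frequency, then $f(j\omega)+\mu/(1+j\omega)$ is real and positive. It is at most

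$$\gamma+\sqrt{(\mu-\gamma)(c-\gamma)}\le\sqrt{\mu c}<1,$$

so (11) has an imaginary root at an admissible demand, a contradiction.

Since $\gamma(0)=c<\mu$, it follows that $(1+\omega^2)\gamma<\mu$ for all $\omega$. Then no $t_i$ is zero, and $f(\infty)\le\sqrt{\mu c}<1$. This contradicts Section III-C. Hence $c\ge\rho$.

Conversely, a single series RC branch $f=cs/(1+ts)$ with $0<t<1$ has

$$\omega\operatorname{Im}f-\operatorname{Re}f=\frac{c(1-t)\omega^2}{1+t^2\omega^2}<\frac{c(1-t)}{t^2}.$$

It is therefore certified for the mixed class whenever

$$t<c\le\frac{(\mu-1)t^2}{1-t}.$$

This interval is nonempty for $t>\rho$, and it shrinks to $\rho$ as $t\downarrow\rho$.

**Theorem 2.** *In the setting of Theorem 1, restrict the filters to resistors and capacitors. Then the infimum of $f'(0)$ is exactly $\rho$ for the uniform class, the mixed class, and every class between them. One resistor in series with one capacitor approaches this value.*

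### B. A Three-Element Filter

One inductor recovers most of the remaining gap when $\rho$ is small. Take a capacitor in series with a parallel resistor and inductor:

$$\frac1{f_0(s)}=\frac{27}{16s}+\frac{4s}{3+4s}.$$

Then $\operatorname{Re}f_0(j\omega)>0$ for $\omega\ne0$, and direct computation gives

$$1-\omega\operatorname{Im}f_0(j\omega)=\frac{(81-16\omega^2)^2}{6561+1296\omega^2+4096\omega^4}\ge0.$$

For any $\lambda>1$, the filter $f(s)=\lambda f_0\big(\lambda s/(\mu-1)\big)$ has $f(\infty)=\lambda$ and $\omega\operatorname{Im}f\le\mu-1$. It is therefore certified for the mixed class, with

$$c=\frac{16\lambda^2}{27}\cdot\frac{\rho}{1-\rho}.$$

In physical units its resistor is $1/(\lambda g_k)$ and its inductor is $4\tau_{\max}/(3(\mu-1)g_k)$. Neither carries dc current.

### C. Numerical Comparison

Table I evaluates these formulas for voltage drops of 5% and 10% of $v_{\rm ref}$. The last column uses values from [1]: $v_{\rm ref}=48$ V, $\bar p_k=35.11$ W and $\tau_{\max}=55.45$ µs.

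**Table I. Limiting capacitance**

| Filter | $c$ at 5% | $c$ at 10% | $C_k$ at 5% |
|---|---|---|---|
| Bare capacitor [1] | 1 | 1 | 936 nF |
| Best RC filter | 0.0526 | 0.1111 | 49.3 nF |
| Three elements, $\lambda\downarrow1$ | 0.0329 | 0.0741 | 30.8 nF |
| Any passive shunt, mixed class | 0.0265 | 0.0566 | 24.8 nF |
| Any passive shunt, uniform class | 0.0263 | 0.0557 | 24.7 nF |

For example, at a 5% drop with $\lambda=1.05$, the three-element filter is about 34 nF in series with the parallel combination of 56.4 Ω and 243 µH.

## VI. Conclusions and Path Forward

We have determined the least dc capacitance with which a passive shunt filter gives small-signal stability throughout two classes of ad hoc microgrids (Eqs. (15) and (18)). For small voltage drops it is about $\rho/2$ times what a bare capacitor needs. At a 5% drop, admitting mixed cables and controlled sources raises the limit by less than 1%.

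These limits concern stability. A smaller capacitor generally allows a larger excursion after a load step, and Section III-B assumes that the voltage stays above $v_{\min}$. Ripple or ride-through requirements may therefore set a higher value in practice.

Several questions remain:

- Can a two-port filter with series elements do better, if its magnetic energy is also counted?
- Where in $[c_{\rm U},c_{\rm M}]$ is the limit for mixed cables under a total resistance budget?
- What is the exact limit for a prescribed number of components?
- How much of the saving survives when the voltage must stay above $v_{\min}$ during switching?
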